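# Computable Optimal Policies Are Almost Surely Simple

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Direct Policy Search (ODPS), due to Glasmachers and Schmidhuber, trades the assumption of a computable environment for that of a computable optimal policy. We ask what this assumption amounts to in a typical finite POMDP in which every step may end the episode. For almost every such POMDP with positive transition probabilities, either a look-up table on the last few actions and observations is exactly optimal, or no program is. If some transitions are forbidden, a computable optimal policy almost surely runs in logarithmic space, and logarithmic memory can be necessary on an open set of parameters. In a random POMDP with $d$ states and action set $\mathbb A$, the probability that the assumption holds tends to $|\mathbb A|^{1-d}$ as the number of observations grows. In nearly all remaining cases, the $i$-th policy of any fixed enumeration misses the optimum by at least a power of $1/i$.

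## 1 Introduction

Policy search methods can be ordered by the expressive power of their search spaces. Look-up tables respond to a window of recent events. Finite-state controllers keep a bounded amount of information indefinitely. General programs can do anything computable with the history.

ODPS [5] searches the largest of these spaces. Its motivating assumption is that the optimal policy is a program, although the environment may involve incomputable probabilities. The experiment in [5] uses tables instead, to keep the search feasible. This raises two questions. How often is some program optimal when no table is? And how often is any program optimal?

Much is known about approximate optimality in partially observable Markov decision processes (POMDPs). Windows are nearly optimal under filter stability or observability conditions [6,8], and there are lower bounds on the loss due to limited memory, with examples in which a recursive memory beats a window [9]. For exact optimality there are worst-case results: policy existence is undecidable [12], and optimal policies in semicomputable environments can lie high in the arithmetical hierarchy [11].

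Closest to our work are sufficient conditions for exact finite memory. Sondik's finitely transient policies, whose beliefs eventually avoid the decision boundaries, are finite-state controllers [15,7]. Earlier, Rabin [14] showed that a probabilistic automaton with an isolated cut-point is equivalent to a finite automaton, and to a window rule if its transitions are positive. Both results assume a separation from the boundary.

Our main contribution is that such a separation almost surely *follows from computability alone*. As a consequence, optimal policies in typical environments are either very simple or incomputable. We also determine the limiting probability of each case in random POMDPs with many observations. We know of no earlier result of either kind for controlled processes.

## 2 Policies in Typical POMDPs

We consider finite POMDPs with $d$ non-terminating states, one terminating state, actions $\mathbb A$, observations $\mathbb O$, start distribution $S$, and observation distributions $\Omega_s$. Reward is paid on termination, so the history at time $t$ is a string $h=o_1a_1\cdots a_{t-1}o_t$. We write $|h|=t$. Beliefs are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm.

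### 2.1 Patterns and Beliefs

Let $P_a$ be the $d\times d$ matrix of transition probabilities between non-terminating states under action $a$, and let $\gamma$ be the largest row sum of these matrices. Throughout we assume $0<\gamma<1$. The column vector $r_a\in\mathbb R^d$ of expected immediate rewards is then arbitrary. The usual discounted POMDP is the case in which all row sums are equal.

A *pattern* specifies $d$, $\mathbb A$, $\mathbb O$, and which entries of the *dynamics* $(S,P,\Omega)$ are zero. The POMDPs of one pattern form an open subset of an affine space, and "almost every" refers to Lebesgue measure on it. A pattern is *mixing* if all entries of all $P_a$ are positive. Its observations may be noisy or deterministic.

With $D_o=\operatorname{diag}(\Omega_s(o))_s$, put
$$v(h)=SD_{o_1}P_{a_1}D_{o_2}\cdots P_{a_{t-1}}D_{o_t},\qquad b(h)=v(h)/\|v(h)\|.$$
The history is *possible* if $v(h)\ne0$, which depends only on the pattern.

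For non-negative vectors with the same support, Hilbert's distance is
$$d_H(b,b')=\max_{s,s'}\log\frac{b(s)b'(s')}{b'(s)b(s')},$$
with the maximum taken over that support. We use its standard properties [1]. Non-negative matrices do not increase it, and positive diagonal matrices preserve it. A positive matrix contracts it by a factor $\kappa<1$ and maps all beliefs into a set of finite diameter. Finally, $\|b-b'\|\le e^{d_H(b,b')}-1$ for beliefs $b,b'$.

### 2.2 Values and Losses

A *plan* is a map $\sigma:\mathbb O^*\to\mathbb A$, prescribing a first action and a response to each string of later observations. Let $\alpha(\sigma)\in\mathbb R^d$ hold its expected total reward from each state. These vectors are uniformly bounded, and continuous on the compact product space of plans.

Put $V(b)=\max_\sigma b\,\alpha(\sigma)$, and let $Q(b,a)$ be the maximum over plans that start with $a$. The *gap* of $a$ at $b$ is $V(b)-Q(b,a)$, and $a$ is *greedy* if its gap is zero. Let $\rho(\pi)$ be the expected reward of a possibly randomized policy, and $\rho^*$ its maximum. Telescoping the Bellman equation gives
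$$\operatorname{loss}(\pi):=\rho^*-\rho(\pi)=\sum_{h,a}\Pr{}^{\pi}(h,a)\,\big[V(b(h))-Q(b(h),a)\big].\tag{1}$$
The same identity holds for a plan started at any belief. In particular, a policy is optimal exactly if it uses only greedy actions on the histories it reaches.

### 2.3 Programs and Tables

A policy is *computable* if a program returns its action probabilities to any requested precision. By (1), a computable optimal policy yields a deterministic one: search for an action of positive probability and play it.

For deterministic $\pi$, let $\mathbb H_\pi$ be the set of possible histories consistent with $\pi$, and let $\pi_h$ be the plan that $\pi$ follows from $h$ on. We identify policies that agree on $\mathbb H_\pi$. A *table* is a deterministic policy that, for some $k$, depends only on the last $k$ action-observation pairs, or on the whole history while it has fewer pairs.

## 3 Separated Policies

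Call a deterministic policy *$\delta$-separated* if
$$\|b(h)-b(h')\|\ge\delta\quad\text{whenever }h,h'\in\mathbb H_\pi\text{ and }\pi(h)\ne\pi(h'),$$
and *separated* if this holds for some $\delta>0$.

The idea of our argument is that a policy which is not separated can only be optimal if two plans tie exactly at a limit belief. We break the tie by changing the environment without moving any belief. A bonus for one action does not suffice, since the other plan may collect the same bonus later. Rescaling the chance of survival destroys such cancellations. We use the following notation.

- For a POMDP $\theta$, a number $z\in(0,1/\gamma)$ and a vector $c\in\mathbb R^{\mathbb A}$, the POMDP $\theta(z,c)$ has transition matrices $zP_a$ and rewards $r_a+c_a\mathbf 1$. These POMDPs form the *slice* through $\theta$. They share the pattern and all beliefs $b(h)$.
- For a belief $b$ and plans $\sigma,\sigma'$ with first actions $a\ne a'$, let $\Phi(z,c)=b\,(\alpha(\sigma)-\alpha(\sigma'))$, evaluated in $\theta(z,c)$.
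- The function $\Phi$ is affine in $c$. Its slope in $c_a$ is the difference between the expected numbers of uses of $a$, and hence has the form
$$F(z)=1+\sum_{j\ge1}F_jz^j,\qquad |F_j|\le\gamma^j .$$

**Lemma 1.** *For $x<1$, the number of zeros of $F$ in $[0,x/\gamma]$ is at most a constant $J=J(x)$. For every compact box $B$ in the slice there are $C,\beta>0$, independent of $b,\sigma,\sigma'$, such that*
$$\operatorname{Leb}\{(z,c)\in B:|\Phi(z,c)|\le\varepsilon\}\le C\varepsilon^\beta\qquad\text{for all }\varepsilon>0 .$$

*Proof.* The function $f(w)=F(w/\gamma)$ is holomorphic in the unit disc, with $f(0)=1$ and $|f(w)|\le1/(1-|w|)$. Fix $x'\in(x,1)$. Jensen's formula bounds the number of its zeros $\zeta_i$ in $|w|<x'$ by a constant $J\ge1$.

Dividing by the corresponding Blaschke factors of this disc leaves a zero-free function $g$ with $|g(0)|\ge1$ and $|g|\le M=1/(1-x')$. Harnack's inequality for $\log(M/|g|)$ gives $|g|\ge m_0>0$ on $|w|\le x$, where $m_0$ depends only on $x$ and $x'$. There we get $|f(w)|\ge m_0\prod_i(|w-\zeta_i|/2)$.

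Choose $x$ with $z\gamma\le x$ on $B$. The values of $z$ with $|F(z)|\le\sqrt\varepsilon$ have measure $O(\varepsilon^{1/(2J)})$. For any other $z$, and fixed remaining coordinates, $|\Phi|\le\varepsilon$ confines $c_a$ to an interval of length at most $2\sqrt\varepsilon$. ∎

**Lemma 2.** *For almost every POMDP of any pattern, every computable deterministic optimal policy is separated.*

*Proof.* There are countably many computable policies, so fix one, $\pi$. Consider a slice on which it is not separated. By compactness there are actions $a\ne a'$ and histories $h_j,h_j'\in\mathbb H_\pi$ with $\pi(h_j)=a$ and $\pi(h'_j)=a'$, such that
$$b(h_j)\to b,\qquad b(h_j')\to b,\qquad \pi_{h_j}\to\sigma,\qquad \pi_{h'_j}\to\sigma' .$$
None of these objects depends on $(z,c)$.

If $\pi$ is optimal in $\theta(z,c)$, then (1) gives $b(h)\alpha(\pi_h)=V(b(h))$ for all $h\in\mathbb H_\pi$. In the limit, $b\,\alpha(\sigma)=V(b)=b\,\alpha(\sigma')$, so $\Phi(z,c)=0$. By Lemma 1 this happens only on a null subset of the slice.

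Optimality and $\delta$-separation are closed conditions on the POMDP. Hence the set where $\pi$ is optimal but not separated is Borel, and it meets every slice in a null set. Fubini's theorem, with polar coordinates for $P$ and linear coordinates for $r$, shows that it is null. ∎

## 4 Formal Results

The first two theorems describe which computable policies can be optimal. The third says how often one is.

**Theorem 1.** *For almost every POMDP of a mixing pattern, every computable deterministic optimal policy is a table. Thus either a table is optimal, or no computable policy is.*

**Theorem 2.** *For almost every POMDP of any pattern, every computable deterministic optimal policy $\pi$ has the following properties.*

1. *The histories in $\mathbb H_\pi$ of length at most $t$ fall into $O(t^{d-1})$ classes, within each of which the entire future behavior of $\pi$ is the same.*
2. *A deterministic Turing machine with $h\in\mathbb H_\pi$ on a read-only tape computes $\pi(h)$ in work space $O(\log|h|)$, and hence in polynomial time.*

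For the third theorem fix $d\ge2$ and $|\mathbb A|\ge2$, and let $|\mathbb O|=m$. A *random POMDP* is obtained by the following independent draws. The distributions $S$ and $\Omega_s$ are uniform on their simplices. The pairs $(P_a(s,\cdot),r_a(s))$ have a common law, not depending on $m$, with an arbitrary density on $\{p\in\mathbb R_{>0}^d:\|p\|<1\}\times\mathbb R$.

**Theorem 3.** *As $m\to\infty$, the following hold for the random POMDP.*

1. *The probability that a computable policy is optimal tends to $|\mathbb A|^{1-d}$. So does the probability that a constant policy is optimal.*
2. *For each $m$ fix any sequence of policies $\pi_1,\pi_2,\dots$. With probability at least $1-|\mathbb A|^{1-d}-o(1)$ there is a constant $C$, depending on the POMDP and the sequence, with*
$$\operatorname{loss}(\pi_i)\ge(i+1)^{-C}\quad\text{for all }i.\tag{2}$$

The passage from separation to small memory adapts arguments of Rabin [14] and of Dwork and Stockmeyer [3]. The majority vote below is a space-bounded version of an idea of de Leeuw et al. [10].

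*Proof (of Theorem 1).* By Lemma 2 we may assume that $\pi$ is $\delta$-separated. If two possible histories end in the same $k$ pairs, their beliefs are at Hilbert distance $O(\kappa^k)$, uniformly in the histories. For large $k$ their $\ell_1$ distance is below $\delta$. If both lie in $\mathbb H_\pi$, they therefore receive the same action. ∎

*Proof (of Theorem 2).* Again we may assume that $\pi$ is separated.

(1) Let $\pi$ be $\delta$-separated, and let $p$ be the smallest non-zero entry of the dynamics. For $|h|\le t$ the non-zero entries of $v(h)$ lie in $[p^{2t},1]$. For each support, the logarithms of their ratios to one fixed entry lie in a box of side $O(t)$ and dimension at most $d-1$. So the beliefs split into $O(t^{d-1})$ classes, each with a common support and Hilbert diameter below $\log(1+\delta)$.

Two histories in one class receive the same action and have the same possible next observations. After a common observation their supports again agree, and their Hilbert distance has not grown. The claim follows by induction.

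(2) Let $G=(G_a)_{a\in\mathbb A}$ consist of finite sets of rational vectors, with $G_a$ empty exactly if $\pi$ never plays $a$. For rational $\delta>0$, let $W(\pi,G,\delta)$ be the closed set of dynamics for which
$$\operatorname{dist}(b(h),G_{\pi(h)})+\delta\le\operatorname{dist}(b(h),G_a)\quad\text{for all }h\in\mathbb H_\pi,\ a\ne\pi(h).\tag{3}$$
If $\pi$ is $3\delta$-separated, then (3) holds when each $G_a$ is within Hausdorff distance $\delta$ of the set of beliefs at which $\pi$ plays $a$.

There are countably many sets $W(\pi,G,\delta)$. After discarding those of measure zero, we may assume that the true dynamics lie in one of positive measure, say $W$. By Lebesgue's density theorem, $W$ fills more than half of some compact rational cube inside the space of dynamics. Our machine stores this cube, $G$, and $\delta$.

On an input of length $t$, it subdivides the cube into congruent dyadic cells of side $\Theta(\varepsilon/t)$, for a small constant $\varepsilon$. More than half of the cells meet $W$. Within a cell, each non-zero probability varies by a factor $e^{O(\varepsilon/t)}$. Each entry of $v(h)$ is a sum of products of $2t$ probabilities, so $b(h)$ varies by $O(\varepsilon)$ within the cell.

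For each cell in turn, the machine computes $b(h)$ at the center in floating-point arithmetic. This takes $O(t)$ operations on non-negative numbers, without subtraction. Mantissas and exponents of $O(\log t)$ bits therefore give error $O(\varepsilon)$. The machine rounds the result to constant precision and votes for an action $a$ whose set $G_a$ is nearest.

Choose the constants so that the total error is below $\delta/3$. By (3), every cell that meets $W$ votes for $\pi(h)$, so the majority is correct. There are $t^{O(1)}$ cells, and all counters fit into $O(\log t)$ bits. ∎

For Theorem 3 we need a condition that rules out separation. It is a covering property of the kind used for blenders in dynamical systems [2]. Call a POMDP *rich* if all entries of its dynamics are positive, all $P_a$ are invertible, and there are an action $a$, positive beliefs $u,u^*$, and $\varepsilon>0$ as follows. Write $U$ and $U'$ for the open Hilbert balls about $u$ of radii $\varepsilon$ and $3\varepsilon$, and $f_o(b)$ for the normalization of $bP_aD_o$.

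- (a) The action $a$ is the only greedy action on the closure of $U'$, and it is not greedy at $u^*$.
- (b) Some first observation $o_1$ has $b(o_1)\in U$, and the sets $f_o(U)$, $o\in\mathbb O$, cover a closed Hilbert ball $K\supset U\cup\{u^*\}$.

By compactness and continuity, richness is an open condition.

**Lemma 3.** *For any fixed sequence of policies, (2) holds for some $C$ in almost every rich POMDP.*

*Proof.* The rich part of a slice is covered by countably many compact boxes $B$ of the following kind. The same data in (a) and (b) work throughout $B$. Moreover, for some $\mu>0$, all actions other than $a$ have gap at least $\mu$ on $U'$, and $a$ has gap at least $\mu$ on a fixed neighborhood of $u^*$. By Fubini's theorem it suffices to treat one such box. All constants below are independent of the policy.

Given a policy $\pi$, let $\pi'$ always play a most probable action of $\pi$. Since the dynamics are positive, there is $p\in(0,1)$ with $\Pr^\pi(h,\pi'(h))\ge p^{|h|}$ for all $h\in\mathbb H_{\pi'}$, throughout $B$. Put
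$$B_t=\{(z,c)\in B:\operatorname{loss}(\pi)\le p^{3t}\}.$$
By (1), at every point of $B_t$,
$$\pi'(h)\text{ has gap at most }p^t\text{ for all }h\in\mathbb H_{\pi'}\text{ with }|h|\le2t.\tag{4}$$

Suppose that $t$ is large and $B_t$ is non-empty. For $y\in K$ put $y_t=y$. Using (b), choose backwards $y_{t-1},\dots,y_1\in U$ and observations with $y_{j+1}=f_{o_{j+1}}(y_j)$. Let $h(y)=o_1a\,o_2\cdots a\,o_t$.

Along this history, the belief at time $j$ is within Hilbert distance $2\varepsilon\kappa^{j-1}$ of $y_j$. It thus lies in $U'$ for $j<t$. As $p^t<\mu$, induction with (4) gives $h(y)\in\mathbb H_{\pi'}$. Likewise $\pi'(h(u))=a$ and $\pi'(h(u^*))\ne a$.

Since $K$ is connected, there are $y,y'\in K$ with $d_H(y,y')\le\kappa^t$ and $\pi'(h(y))=a\ne\pi'(h(y'))$. Let $b,b'$ be the beliefs of these two histories, and $\sigma,\sigma'$ the plans that $\pi'$ follows from them. These do not depend on $(z,c)$, and $\|b-b'\|=O(\kappa^t)$. With $x=\max_Bz\gamma<1$, equations (1) and (4) give
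$$0\le V(b)-b\,\alpha(\sigma)\le(t+1)p^t+O(x^t)\quad\text{on }B_t,$$
and the same bound holds for $b',\sigma'$.

The vectors $\alpha$ are bounded on $B$, so $V$ is uniformly Lipschitz. Hence $|b\,(\alpha(\sigma)-\alpha(\sigma'))|=O(\omega^t)$ on $B_t$ for some $\omega<1$. Lemma 1 yields $\operatorname{Leb}(B_t)=O(\omega^{\beta t})$.

Apply this to $\pi_i$ with $t=\lceil C'\log(i+1)\rceil$ and $C'$ large. By the Borel–Cantelli lemma, almost everywhere (2) holds for all but finitely many $i$. Letting $t\to\infty$ shows that each $\pi_i$ has positive loss almost everywhere, so increasing $C$ covers the remaining $i$. ∎

*Proof (of Theorem 3).* Consider the fully observed MDP $(P,r)$. For given $P$, two distinct deterministic stationary policies have equal value vectors only for $r$ in a proper subspace. So the optimal one is almost surely unique. Permuting the actions separately in each state preserves the law of $(P,r)$, so this policy is uniformly distributed on $\mathbb A^d$.

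The event $\mathcal E$ that it is constant thus has probability $|\mathbb A|^{1-d}$. On $\mathcal E$ the same constant policy is optimal in the POMDP. We show that off $\mathcal E$ the POMDP is rich with probability tending to one. Lemma 3, applied to the given sequence and to a list of all computable policies, then proves both claims.

*A limit model.* Write $\Omega_s(o)=\xi_{s,o}/\sum_{o'\le m}\xi_{s,o'}$, using one infinite array of independent exponential variables of mean one. Put $\Xi_o=\operatorname{diag}(\xi_{s,o})_s$, and extend functions of beliefs homogeneously to non-negative vectors. The equations
$$Q_\infty(b,a)=b\,r_a+\mathbb E\,V_\infty(bP_a\Xi_1),\qquad V_\infty(b)=\max_aQ_\infty(b,a)\tag{5}$$
define a $\gamma$-contraction in the supremum norm over beliefs. Iteration from zero shows that its fixed point $V_\infty$ is Lipschitz in $b$, and convex and monotone in $r$.

With $\bar\Xi=\frac1m\sum_{o\le m}\Xi_o$, the law of large numbers gives $\bar\Xi\to I$ and
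$$\sum_{o\le m}V_\infty(wD_o)=\frac1m\sum_{o\le m}V_\infty(w\,\Xi_o\bar\Xi^{-1})\longrightarrow\mathbb E\,V_\infty(w\,\Xi_1)$$
almost surely. These functions of $w$ have a common Lipschitz constant, so the convergence is uniform on $\|w\|\le1$. Thus $V_\infty$ satisfies the Bellman equation of the POMDP up to an error $o(1)$. By contraction, $Q\to Q_\infty$ uniformly, almost surely.

*Condition (a).* Fix a belief $b_0$. By convexity, $V_\infty(b_0)$ is almost surely differentiable in $r$. Suppose that the maximum in (5) is nowhere attained by a single action. Then lowering all entries of any one $r_a$ by a constant leaves $V_\infty$ a fixed point. So the derivative vanishes in each of these $|\mathbb A|$ directions, and hence in their sum. But raising all rewards by a constant raises $V_\infty(b_0)$ by at least that constant, a contradiction. Therefore some action $a$ is the unique maximizer at some belief $u$.

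If $a$ were a maximizer at every belief, we would have $V_\infty(b)=b\,\alpha$ with $\alpha=(I-P_a)^{-1}r_a$. Then (5) would give $r_{a'}+P_{a'}\alpha\le\alpha$ for all $a'$, which implies $\mathcal E$. So off $\mathcal E$ there is a belief $u^*$ at which $a$ is not a maximizer. By continuity we can take $u$ and $u^*$ positive, and choose $\varepsilon$ so that (a) holds for $Q_\infty$. It then holds for $Q$ when $m$ is large.

*Condition (b).* Fix a closed ball $K\supset U\cup\{u^*\}$. Almost surely all $P_{a'}$ are invertible, so the normalized image of $U$ under $P_a$ contains a ball of some radius $\varepsilon'>0$ about the image of $u$. As $D_o$ is an isometry, $f_o(U)$ contains the $\varepsilon'$-ball about $f_o(u)$.

The normalized vectors $uP_a\Xi_o$, $o\in\mathbb N$, are almost surely dense among positive beliefs. For $o\le m$, their Hilbert distance from $f_o(u)$ tends to zero uniformly, because $\bar\Xi\to I$. So for large $m$ these balls cover the compact set $K$. The same argument, applied to $S\,\Xi_o$, gives an observation $o_1$ with $b(o_1)\in U$. ∎

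## 5 Discussion

The convergence theorems of [5] compare ODPS with a supremum over programs, and they remain valid when this supremum is not attained. Theorem 3 limits the speed of convergence. Fix a schedule in which epoch $n$ tests $N_n$ programs, and list the policy tested as number $i$ in epoch $n$ in order of $i+n$. Then (2) shows that the policy selected in epoch $n$ loses at least $(n+N_n)^{-C}$, for some $C$, however much running time and however many evaluation episodes are granted.

Our proofs use computability only through the countability of programs. They hold unchanged for any countable class of deterministic policies, such as those computable with an oracle for the halting problem. In particular, any deterministic policy that is optimal on a set of positive measure runs in logarithmic space, and is a table if the pattern is mixing.

One may prefer to fix a discount factor $z$ and draw only stochastic dynamics and rewards. Theorems 1 and 2 then hold for every $z<1/2$ and for all but countably many $z\in(0,1)$. To see this, fix $\pi$. Let $Y_z$ be the set of stochastic dynamics for which $\pi$ is not separated, yet is optimal at discount $z$ for a set of rewards of positive measure. The series $F$ arising in Lemma 2 does not depend on the rewards, and membership in $Y_z$ forces $F(z)=0$. This is impossible for $z<1/2$, since $|F_j|\le1$. By the zero count in Lemma 1, each point lies in at most $J(x)$ of the sets $Y_z$ with $z\le x$. The space of dynamics has finite measure, so only countably many $Y_z$ have positive measure. For all other $z$ Lemma 2 holds, and the remaining proofs are unchanged.

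We have not determined whether exceptional discount factors exist. Nor do our theorems cover undiscounted patterns in which some steps cannot end the episode, such as a maze with a single exit.

## 6 Examples

Three examples show that the qualitative conclusions of Theorems 1 and 2 cannot be strengthened.

*Every table occurs.* Given a table with window $k\ge1$, take the possible window contents as states, and start with a uniformly random observation. Each state emits its last observation. With probability $1/4$ the episode continues, and the window is updated with the action and a uniformly random observation. The table's action has expected reward $1$, and all others have $0$.

Under small perturbations of all parameters, the belief stays close to a point mass on the current window. This is uniform in the history, because in the unperturbed model the last $k$ pairs determine the state and have the same positive likelihood under every prior. The table's action gains about $1$ immediately and can lose at most about $1/3$ later. So the table is optimal on an open set of mixing POMDPs.

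*Zeros permit counting.* Take the six states $(i,o)$ with $i\in\{+,-\}$ and $o\in\{0,1,?\}$, of which only $o$ is observed. Start in $(+,0)$ with probability $3/5$, and otherwise in $(-,0)$. Both actions, $+$ and $-$, have the transitions below. All remaining probability ends the episode.

| From | To | Probability |
|---|---|---|
| $(+,0)$ | $(+,0)$ | $1/4$ |
| $(-,0)$ | $(-,0)$ | $1/8$ |
| $(i,0)$ | $(i,1)$ | $1/4$ |
| $(i,0)$ | $(i,?)$ | $1/4$ |
| $(i,1)$ | $(-i,0)$ | $1/2$ |

In state $(i,?)$, action $i$ earns $1$ and the other action earns $0$. Elsewhere, $+$ earns $0$ and $-$ earns $-2$. Now perturb all parameters slightly within this pattern. Action $+$ remains strictly optimal until $?$ appears.

Let $\ell$ be the log-odds of $i=+$ when $0$ is observed. It starts at $\ell_0\approx\log\frac32$. A further $0$ sends it to $\ell+\lambda$, with $\lambda\approx\log2$, and the observations $1,0$ send it to $\nu-\ell$, with $\nu\approx0$. On seeing $?$, the agent should play $+$ exactly if $\ell>\tau$, where $\tau\approx0$.

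Thus $\ell$ always lies in $\ell_0+\lambda\mathbb Z$ or in $\nu-\ell_0+\lambda\mathbb Z$, and the inequalities
$$\ell_0-\lambda<\tau<\ell_0,\qquad \nu-\ell_0<\tau<\nu-\ell_0+\lambda$$
survive the perturbation. One policy, using a counter and a parity bit, is therefore uniquely optimal on an open set. After the observations $0^{1+j}\,1\,0^{1+k}\,?$ it plays $+$ exactly if $k>j$. So it has at least $t$ classes of histories by time $t$, and needs $\Omega(\log t)$ bits of memory.

*The null set is needed.* Take two states $\pm$, equally likely at the start, and actions that do not affect them. The episode continues with probability $1/2$, and the state then flips with probability $1/10$. Observations report the state with error probability $1/4$. Guessing $+$ correctly earns $1$, guessing $-$ correctly earns $q\in(1,2)$, and wrong guesses earn $0$. It is optimal to guess $+$ when the odds of $+$ exceed $q$.

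The log-odds of this familiar filter [13] evolve by
$$\ell\mapsto g(\ell)\pm\log3,\qquad g(\ell)=\log\frac{9e^\ell+1}{e^\ell+9}.$$
Let $L$ be the fixed point of the upper map. Since $g(\log9)>\log3$, we have $L>\log9$, so the two images of $[-L,L]$ cover this interval. It is therefore the attractor of the two contractions [4], and the log-odds at time $t$ are $O(\kappa^t)$-dense in it.

All reachable odds are rational. For computable irrational $q$, the optimal policy is thus unique and computable, and its $2^t$ decisions at time $t$ determine $q$ to within $O(\kappa^t)$. Computable reals can be arbitrarily hard to approximate. So no computable time bound holds for all computable optimal policies, even in this two-state mixing pattern.

## 7 Conclusion

In a typical POMDP of the class studied here, a computable optimal policy uses little of the power of a Turing machine. It runs in logarithmic space, and under mixing it is a table. Harder computable optimal policies exist, but only for a null set of environments. In random POMDPs with many observations, the existence of a computable optimal policy is asymptotically equivalent to the optimality of a constant action.

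These statements concern exact optimality, and a program can be far shorter than a table of the same quality. In typical environments, the advantage of searching over all programs lies in such short descriptions of nearly optimal behavior.
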